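# Actor–critic learning for discounted cost constrained Markov decision processes without restarts: global convergence and the cost of function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted cost Markov decision process with several inequality constraints, learned from one trajectory that cannot be restarted. Bhatnagar (2010) gave an actor–critic algorithm that converges to a local optimum of the problem as approximated by a linear critic. We give an algorithm that converges almost surely to the set of best policies in the parameterized class for the true problem. It requires an irreducible reference policy, a compact Lipschitz policy class containing a feasible policy, and linearly independent features. When it is tuned with bounds on the problem constants, its optimality gap and constraint violation after $n$ transitions are

$$\tilde O\Big(n^{-1/2}+\min\{\varepsilon_w,\sqrt{|S|/n}\}\,\min\{\varepsilon_V,\sqrt{|S|/n}\}\Big).$$

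Here $\varepsilon_V$ and $\varepsilon_w$ are the errors with which the features approximate the value functions and the ratio of the initial to the stationary distribution. The discount factor, the policy class, and the mixing, coverage and leverage constants are held fixed. We prove a matching lower bound, up to logarithms, when $\varepsilon_V\le\varepsilon_w$ or $|S|>100n^2$. For general classes the actor performs a search whose cost is exponential in the number of parameters. For smooth, gradient dominated classes with an exact penalty, an incremental actor attains the same bound with polynomial dependence on that number, provided $\varepsilon_V$ also covers the value gradients.

*Keywords:* Constrained Markov decision processes; Discounted cost; Function approximation; Actor–critic algorithm; Minimax lower bound

## 1. Introduction

We consider the control of a constrained Markov decision process (C-MDP) [1] whose transition law is unknown and whose values are represented through features. The objective and the constraints are discounted costs under a given initial distribution $\beta$. The learner observes a system that keeps running, such as a communication network, and cannot put it back into a state drawn from $\beta$. Its data therefore follow a stationary distribution, while the problem is posed under another one.

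Bhatnagar [2], following the look-up table method of Borkar [3], gave the first actor–critic algorithm with function approximation for this problem. It combines a temporal difference (TD) critic, a simultaneous perturbation actor and Lagrange multipliers, and the main theorem asserts almost sure convergence to a locally optimal policy. No rate is given. Moreover, the actor and the multipliers see the costs only through the critic, so optimality and feasibility refer to the approximated costs. The solution of that approximated problem can violate a true constraint by a fixed amount (Remark 3).

Later work has obtained rates in other settings. Results for general policy classes use episodes started from $\beta$, a simulator, or policy gradient evaluations [4–7]. The single trajectory analysis in [8] is for look-up tables. The actor–critic methods of [9,10] treat average cost, where $\beta$ plays no role, and their bounds contain a critic error that does not decrease with time. To our knowledge, the accuracy attainable for the problem of [2] with imperfect features has not been determined.

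We obtain the following results. The constants hidden in $\tilde O(\cdot)$ are defined in Section 2 and made explicit in Section 4.

* For every compact Lipschitz class containing a feasible policy, and every linearly independent set of features, our algorithm converges almost surely to the global optima of the true problem within the class (Theorem 3). An irreducible reference policy is needed, but no differentiability and no constraint qualification.

* With suitable tuning, the optimality gap and the constraint violation after $n$ transitions are, with high probability,
$$\tilde O\Big(n^{-1/2}+\big(\varepsilon_w\wedge\sqrt{|S|/n}\big)\big(\varepsilon_V\wedge\sqrt{|S|/n}\big)\Big),\tag{1}$$
where $\wedge$ denotes the minimum (Theorem 1). Thus accuracy $\varepsilon\ge4\varepsilon_w\varepsilon_V$ takes $\tilde O(\varepsilon^{-2})$ transitions however many states there are. Any accuracy takes $\tilde O(\varepsilon^{-2}+|S|/\varepsilon)$ transitions however poor the features are.

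* The hidden constant in Theorem 1 is exponential in the number $d$ of policy parameters. For smooth, gradient dominated classes with an exact penalty, an incremental actor attains (1) with polynomial dependence on $d$, up to the bias in the domination inequality. In that case $\varepsilon_V$ also covers the value gradients (Theorem 2).

* No algorithm improves on (1) by more than logarithmic factors when $\varepsilon_V\le\varepsilon_w$ or $|S|>100n^2$ (Theorem 4).

Consistency alone could also be obtained by estimating the whole transition law. The point of (1) is that one critic is accurate both long before and long after the states have been visited. It stores a count for each state seen in one batch. Without these counts it still attains $\tilde O(n^{-1/2}+\varepsilon_w\varepsilon_V)$.

Several of our tools are borrowed. Errors of product form are characteristic of doubly robust estimation [11], which has been applied to policy evaluation in [12,13], and our last critic step is a calibration in the sense of [14]. The closest lower bounds concern estimation rather than control. Product bounds without a limit on the number of covariate values appear in [15,16], and the order $|S|/n$ for discrete covariates without features appears in [17]. Bound (1) joins these two regimes. Our lower bound uses moment matching as in [18]. Evaluating a policy class by importance sampling follows [19]. The incremental actor combines Hessian corrections [20,21] with a composite linearization step [22].

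Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 contains the convergence analysis and the lower bound, and Section 5 concludes.

## 2. The framework and problem formulation

Let $\{X_n\}$ be a controlled Markov chain on a finite set $S$, with actions $Z_n\in A(X_n)$ from a finite set $A$. Each transition produces costs $g_0(n),\dots,g_N(n)\in[0,1]$. Given the past, the law of the next state and the costs depends only on $(X_n,Z_n)$, and this law is unknown.

Fix $\gamma\in(0,1)$ and put $U=1/(1-\gamma)$. For a stationary randomized policy (SRP) $\pi$, define

$$W_k^\pi(i)=E\Big[\sum_{t\ge0}\gamma^tg_k(t)\,\Big|\,X_0=i,\pi\Big],\qquad G_k(\pi)=\sum_i\beta(i)W_k^\pi(i)-\alpha_k .$$

The distribution $\beta$ and the thresholds $\alpha_1,\dots,\alpha_N>0$ are known, and $\alpha_0=0$. The objective is $J=G_0$. A policy is feasible if $G_k\le0$ for $k=1,\dots,N$.

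**Assumption 1.** The chain is irreducible under a known SRP $\pi_0$.

In [2] irreducibility is required under every SRP. Let $P_0$ and $\nu$ be the transition matrix and the stationary distribution under $\pi_0$. Let $\tau$ be an integer such that every row of $((I+P_0)/2)^\tau$ is within $1/4$ of $\nu$ in total variation. Such an integer exists even if the chain is periodic. Put

$$w=\beta/\nu,\qquad \kappa=\max_iw(i)\ge1 .$$

The policies $\pi^\theta$ are indexed by a compact convex set $C\subset\mathbb R^d$ of diameter $D$. We write $W_k^\theta$ and $G_k(\theta)$.

**Assumption 2.** For a known $B\ge1$, $|\pi^\theta(i,a)-\pi^{\theta'}(i,a)|\le B|\theta-\theta'|$ for all $i,a,\theta,\theta'$. Some $\theta\in C$ is feasible.

Every continuously differentiable class satisfies the Lipschitz condition. Let $J^*$ be the minimum of $J$ over feasible $\theta\in C$. We measure error by

$$\mathcal L(\theta)=\max\{J(\theta)-J^*,G_1(\theta),\dots,G_N(\theta)\}\in[0,U].$$

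This function is continuous and vanishes exactly on the set $C^*$ of optimal parameters.

**Assumption 3.** The coordinates of the features $f_i\in\mathbb R^p$ are linearly independent functions of $i$, and $\bar f=\sum_i\beta(i)f_i$ is known.

Put $\Sigma=\sum_i\nu(i)f_if_i^\top$ and $\chi=\max_if_i^\top\Sigma^{-1}f_i$, so that $\chi\ge p$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. Let $\Pi$ be the orthogonal projection onto the span of the features, and write $h^\perp=h-\Pi h$.

For an integer $m\ge0$ define

$$\|h\|_m^2=\sum_i\nu(i)(1-\nu(i))^mh(i)^2 .$$

Thus $\|\cdot\|_0$ is the norm of $L^2(\nu)$, while $\|\cdot\|_m$ weights each state by the chance that $m$ independent samples miss it. Set

$$\varepsilon_w=\|w^\perp\|_0,\qquad\varepsilon_V=\sup_{k,\theta}\|(W_k^\theta)^\perp\|_0,\qquad E(m)=\|w^\perp\|_m\sup_{k,\theta}\|(W_k^\theta)^\perp\|_m .$$

We have $\nu(i)(1-\nu(i))^m\le1/m$, $\|w^\perp\|_\infty\le\kappa+\chi$ and $\|h^\perp\|_\infty\le2\sqrt\chi\,\|h\|_\infty$. Hence

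$$E(m)\le\Big(\varepsilon_w\wedge(\kappa+\chi)\sqrt{|S|/m}\Big)\Big(\varepsilon_V\wedge2U\sqrt{\chi|S|/m}\Big).\tag{2}$$

The last assumption is used only for the incremental actor.

**Assumption 4.** There are a feasible SRP $\pi^*$, known constants $M,\Lambda\ge1$ and a constant $\varepsilon_b\ge0$ with the following properties.

(i) The probabilities $\pi^\theta(i,a)$ are positive and twice continuously differentiable in $\theta$, with $|\nabla\log\pi^\theta|\le B$ and $\|\nabla^2\log\pi^\theta\|\le B^2$.

(ii) For each $\theta\in C$ there is $u\in C-\theta$ with $|u|\le1$ such that
$$G_k(\theta)+M\nabla G_k(\theta)^\top u\le G_k(\pi^*)+\varepsilon_b,\qquad k=0,\dots,N.$$

(iii) $J(\theta)+\Lambda\max\{0,G_1(\theta),\dots,G_N(\theta)\}\ge J(\pi^*)$ for all $\theta\in C$.

Condition (ii) is a gradient domination inequality, of the kind obtained from Fisher non-degeneracy and a small transfer error in [4,5]. Condition (iii) is exactness of a penalty, and it implies $J(\pi^*)\le J^*$. If $\pi^*$ is optimal among all SRPs and some SRP meets all constraints with slack $s_0>0$, mixing occupation measures gives (iii) with $\Lambda=\max\{1,U/s_0\}$.

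Under (i), define $\varepsilon_V'$ and $E'(m)$ like $\varepsilon_V$ and $E(m)$, but let the suprema also run over the functions $u^\top\nabla W_k^\theta$ with $|u|=1$. Then (2) holds for $E'(m)$, with $\varepsilon_V'$ in place of $\varepsilon_V$ and $BU^2$ in place of $U$.

The notation $\tilde O(\cdot)$ hides logarithms and factors depending on $\kappa,\chi,\tau,\gamma,|A|,B,D,d,M,\Lambda$. It hides no further dependence on $|S|$ or on the approximation errors.

## 3. The constrained actor–critic algorithm

One run of the algorithm takes a batch size $m\ge3$, a confidence level $\delta\in(0,1)$ and the bound $\tau$. Put

$$L=\tau\lceil\log_2(10m/\delta)\rceil,\qquad H=\lceil2U\log m\rceil .$$

A *draw* follows $\pi_0$ for an independent $\mathrm{Binomial}(L,1/2)$ number of steps and records the state reached. A *rollout* under a policy is a draw, giving a state $i_0$, followed by $H$ steps under that policy. Within a rollout we write $i_t,a_t,g_k(t)$ for the states, actions and costs. All draws and rollouts are consecutive pieces of one trajectory.

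### 3.1. The critic

The critic uses three batches of $m$ draws. From the first it computes the average $\hat\Sigma$ of $f_if_i^\top$ and sets

$$w_1(i)=f_i^\top\hat\Sigma^{-1}\bar f .$$

From the second it records the number $T(i)$ of draws equal to $i$ and sets

$$w_2(i)=\frac{(m+1)\beta(i)}{T(i)+1}+w_1(i)\,\mathbf 1\{T(i)=0\}.\tag{3}$$

From the third it computes the average $\hat f$ of $w_2(i)f_i$ and sets

$$y=\hat\Sigma^{-1}(\bar f-\hat f),\qquad \omega(i)=w_2(i)+f_i^\top y .\tag{4}$$

If $\hat\Sigma$ is singular, it sets $\omega=0$. Only the nonzero counts are stored, and $\omega$ is evaluated only at visited states.

The actors multiply the return of each rollout by $\omega(i_0)$. To interpret this, let $v=\hat\Sigma^{-1}\langle f,W\rangle$ be the least squares, or TD(1), critic for a value function $W$. Then

$$\langle\omega,W\rangle=\bar f^\top v+\big(\langle w_2,W\rangle-\hat f^\top v\big).$$

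The first term is the prediction of a linear critic, and the second is a weighted residual. Form (4) lets one computation serve all policies and all costs.

### 3.2. The search actor

Put $r=1/(2U|A|B)$. Choose an $r$-net $\theta^1,\dots,\theta^Q$ of $C$ and an $(r/m)$-net $C_m$ of $C$, with

$$Q\le(1+2D/r)^d,\qquad|C_m|\le(1+2Dm/r)^d .$$

We require $m\ge Q$. For each $q$, make $\lceil m/Q\rceil$ rollouts under

$$\bar\pi_q(i,a)=\frac{\pi^{\theta^q}(i,a)+Br}{1+|A(i)|Br}.$$

For $\theta\in C_m$, let $\theta^q$ be a nearest point of the first net. Let $\hat G_k(\theta)+\alpha_k$ be the average of $\omega(i_0)R_k(\theta)$ over the rollouts under $\bar\pi_q$, where

$$R_k(\theta)=\sum_{t<H}\gamma^tg_k(t)\prod_{t'\le t}\frac{\pi^\theta(i_{t'},a_{t'})}{\bar\pi_q(i_{t'},a_{t'})}.$$

Given a tolerance $s$, the output $\hat\theta$ minimizes $\hat G_0$ over those $\theta\in C_m$ with $\hat G_k(\theta)\le s$ for $k=1,\dots,N$. If there are none, the output is arbitrary.

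### 3.3. The incremental actor

For a rollout under $\pi^\theta$, put $\psi_t=\sum_{t'\le t}\nabla\log\pi^\theta(i_{t'},a_{t'})$ and

$$R_k^0=\sum_{t<H}\gamma^tg_k(t),\qquad R_k^1=\sum_{t<H}\gamma^tg_k(t)\psi_t,\qquad R_k^2=\sum_{t<H}\gamma^tg_k(t)\big(\psi_t\psi_t^\top+\nabla\psi_t\big).$$

Define the penalty $\Psi(x)=x_0+2\Lambda\max\{0,x_1,\dots,x_N\}$. Take $\eta=(\log m)/m$, with $m$ large enough that $M\eta\le1$.

Start at any $\theta_0\in C$. From $m$ rollouts under $\pi^{\theta_0}$, let $x_{0,k}+\alpha_k$ and $Y_{0,k}$ be the averages of $\omega(i_0)R_k^0$ and $\omega(i_0)R_k^1$. For $t=0,\dots,m-1$, solve the convex program

$$u_t\in\arg\min\Big\{\Psi\big((x_{t,k}+MY_{t,k}^\top u)_{k=0}^N\big):u\in C-\theta_t,\ |u|\le1\Big\}.$$

Set $\theta_{t+1}=\theta_t+M\eta u_t$, which lies in $C$. Make one rollout under a parameter chosen uniformly on the segment $[\theta_t,\theta_{t+1}]$, and update

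$$\begin{aligned}x_{t+1,k}&=x_{t,k}+\omega(i_0)(R_k^1)^\top(\theta_{t+1}-\theta_t),\\ Y_{t+1,k}&=Y_{t,k}+\omega(i_0)R_k^2(\theta_{t+1}-\theta_t).\end{aligned}\tag{5}$$

The output is $\hat\theta=\theta_m$.

With either actor, a run makes at most $5m$ draws and uses at most $5m(L+H)$ transitions.

## 4. Convergence analysis

Below, $c$ denotes an absolute constant that may change from line to line. We put $K=2B^2U^3$ and

$$\ell=\log\big(8(N+1)m^2/\delta\big)+d\log(5+10Dm/r).$$

We use three standard inequalities.

* If martingale differences in a Euclidean space have norms at most $b_1,b_2,\dots$, then with probability at least $1-2e^{-\ell}$ all partial sums have norm at most $(2\ell\sum_tb_t^2)^{1/2}$ (Pinelis [23, Theorem 3.5]).
* If a function of $m$ independent variables changes by at most $b$ when one variable changes, then with probability at least $1-2e^{-\ell}$ it is within $b\sqrt{m\ell/2}$ of its mean (McDiarmid [24]).
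* A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$ (Chernoff's bound).

Let $W_k^{\theta,H}$ denote the value function truncated to $H$ steps.

**Lemma 1.**

(a) With probability at least $1-\delta/2$, a run coincides with an *ideal* run, in which each draw has law $\nu$ independently of the past.

(b) $\|W_k^\theta-W_k^{\theta,H}\|_\infty\le U/m^2$ and $\|W_k^\theta-W_k^{\theta'}\|_\infty\le U|\theta-\theta'|/(2r)$.

(c) Under Assumption 4(i), the conditional means of $R_k^0,R_k^1,R_k^2$ given $i_0$ are $W_k^{\theta,H}(i_0)$ and its first two derivatives. These three statistics, as well as $W_k^\theta(i)$ and its first two derivatives, have norm at most $K$. Also $|\nabla W_k^\theta(i)-\nabla W_k^{\theta,H}(i)|\le K/m$.

*Proof.* (a) A draw is $L$ steps of the chain $(I+P_0)/2$. From any state, its law is within $2^{-L/\tau}\le\delta/(10m)$ of $\nu$ in total variation [25, Section 4.5]. Couple the at most $5m$ draws one after another.

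(b) The first bound follows from $\gamma^H\le m^{-2}$. For the second, $W_k^\theta-W_k^{\theta'}$ is the discounted sum, under $\pi^\theta$, of $\sum_a(\pi^\theta-\pi^{\theta'})(i,a)$ times the action values of $\pi^{\theta'}$. Those values lie in $[0,U]$. The difference is therefore at most $U^2|A|B|\theta-\theta'|$.

(c) Differentiate the product of action probabilities in each term of the expectation. We have $|\psi_t|\le(t+1)B$ and $\|\nabla\psi_t\|\le(t+1)B^2$. The norm bounds follow from $\sum_t\gamma^t(t+1)=U^2$ and $\sum_t\gamma^t(t+1)(t+2)=2U^3$, which also justify differentiating the infinite series. The tail of the gradient is at most $B\gamma^H(HU+U^2)\le K/m$. ∎

### 4.1. The critic

**Proposition 1.** There is an absolute constant $c_0$ such that the following holds when $m\ge c_0\chi^2\ell$. Let $\mathcal H$ be a fixed finite family of functions on $S$ bounded by $1$. In an ideal run, with probability at least $1-(m+4+2|\mathcal H|)e^{-\ell}$, we have $\|\omega\|_\infty\le c\kappa\chi^2\ell$ and

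$$|\langle\omega-w,h\rangle|\le\|w^\perp\|_m\|h^\perp\|_m+\frac{c\kappa(\chi\ell)^{5/2}}{\sqrt m},\qquad h\in\mathcal H.\tag{6}$$

*Proof.* The functions $w_1,w_2,\omega$ do not depend on the basis of the feature space, so we may take $\Sigma=I$. Then $|f_i|\le\sqrt\chi$, $|\bar f|\le\sqrt\chi$ and $\Pi w(i)=f_i^\top\bar f$.

*First batch.* Pinelis' inequality in the Frobenius norm gives

$$\|\hat\Sigma-I\|\le\xi:=c\chi\sqrt{\ell/m},$$

except with probability $2e^{-\ell}$. Choose $c_0$ so that $\xi\le1/2$. Then

$$\|\hat\Sigma^{-1}\|\le2,\qquad\|w_1\|_\infty\le2\chi,\qquad\|w_1-\Pi w\|_\infty\le2\chi\xi .$$

We condition on such a first batch.

*Mean of the second batch.* The count $T(i)$ is binomial, so

$$E\,\frac{m+1}{T(i)+1}=\frac{1-(1-\nu(i))^{m+1}}{\nu(i)}.$$

Substituting this in (3) gives

$$Ew_2(i)-w(i)=(1-\nu(i))^m\big(w_1(i)-w(i)\big)+w(i)\nu(i)(1-\nu(i))^m .$$

The last term is at most $\kappa/m$. Write $w_1-w=-w^\perp+(w_1-\Pi w)$ and use $\|h^\perp\|_0\le1$. The Cauchy–Schwarz inequality yields

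$$|\langle Ew_2-w,h^\perp\rangle|\le\|w^\perp\|_m\|h^\perp\|_m+2\chi\xi+\kappa/m .\tag{7}$$

*Fluctuation of the second batch.* Call a state heavy if $m\nu(i)\ge8\ell$, and light otherwise. Define $\tilde w$ by (3), except that at heavy states $T(i)$ is replaced by $\max\{T(i),m\nu(i)/2\}$.

There are at most $m$ heavy states. By Chernoff's bound, $\tilde w=w_2$ except with probability $me^{-\ell}$. Since $e^{-\ell}\le m^{-2}$, we also have

$$\|E\tilde w-Ew_2\|_\infty\le(m+1+4\chi)e^{-\ell}\le6\chi/m .$$

Now use $\beta\le\kappa\nu$. At a heavy state, $|\tilde w(i)|\le4\kappa$, and a unit change in $T(i)$ changes $\nu(i)\tilde w(i)$ by at most

$$\frac{(m+1)\beta(i)\nu(i)}{(m\nu(i)/2)^2}\le\frac{8\kappa}{m}.$$

At a light state, $|\tilde w(i)|\le16\kappa\ell+2\chi\le18\kappa\chi\ell$. Since $\nu(i)<8\ell/m$, a unit change in $T(i)$ changes $\nu(i)\tilde w(i)$ by at most $c\kappa\chi\ell^2/m$.

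Changing one draw changes at most two counts, and $\|h^\perp\|_\infty\le2\sqrt\chi$. McDiarmid's inequality therefore gives

$$|\langle\tilde w-E\tilde w,h^\perp\rangle|\le c\kappa\chi^{3/2}\ell^{5/2}/\sqrt m\quad\text{for all }h\in\mathcal H,$$

except with probability $2|\mathcal H|e^{-\ell}$. We condition on a second batch for which this holds and $\tilde w=w_2$. By (7), $|\langle w_2-w,h^\perp\rangle|$ is then bounded by the right side of (6).

*Third batch.* We have $\|w_2\|_\infty\le18\kappa\chi\ell$. Hence $|y|\le c\kappa\chi^{3/2}\ell$, which gives the bound on $\|\omega\|_\infty$. By (4),

$$\langle\omega,f\rangle-\bar f=\big(\langle w_2,f\rangle-\hat f\big)+(I-\hat\Sigma)y .$$

Except with probability $2e^{-\ell}$, the first term has norm at most $c\kappa\chi^{3/2}\ell\sqrt{\ell/m}$. The second has norm at most $\xi|y|$.

Finally, write $\Pi h=f^\top v$, so that $|v|\le1$. The function $\omega-w_2$ is orthogonal to $h^\perp$, and $\langle w,f\rangle=\bar f$. Thus

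$$\langle\omega-w,h\rangle=\langle w_2-w,h^\perp\rangle+v^\top\big(\langle\omega,f\rangle-\bar f\big).$$

The preceding bounds give (6). ∎

### 4.2. The actors

Both proofs below use a family with

$$|\mathcal H|\le h_0:=2(N+1)(5+10Dm/r)^d .$$

Each needs further events whose total failure probability is at most $2h_0e^{-\ell}$. Since $e^{-\ell}=\delta/(4m^2h_0)$, all the events in an ideal run hold together with probability at least $1-\delta/2$. Lemma 1(a) accounts for the other $\delta/2$.

If $m<c_0\chi^2\ell$, the asserted bounds exceed $U$ for a large enough $c$ and are trivial. We may therefore apply Proposition 1.

**Theorem 1.** Let Assumptions 1–3 hold and let $m\ge\max\{3,Q\}$. There is an absolute constant $c$ such that, if

$$s\ge s_m:=E(m)+cU\kappa(\chi\ell)^{5/2}\sqrt{Q/m},$$

then the search actor satisfies $\mathcal L(\hat\theta)\le2s$ with probability at least $1-\delta$.

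*Proof.* Apply Proposition 1 to $\mathcal H=\{W_k^\theta/U:\theta\in C_m,\ 0\le k\le N\}$. Note that $\langle w,W_k^\theta\rangle=G_k(\theta)+\alpha_k$.

If $|\theta-\theta^q|\le r$, then $\pi^\theta\le\pi^{\theta^q}+Br$. Hence $\pi^\theta/\bar\pi_q\le1+1/(2U)$. Because $\gamma(1+1/(2U))\le1-1/(2U)$, we obtain $0\le R_k(\theta)\le3U$.

The conditional mean of $R_k(\theta)$ given $i_0$ is $W_k^{\theta,H}(i_0)$. Given the critic, Pinelis' inequality and a union bound show that

$$|\hat G_k(\theta)+\alpha_k-\langle\omega,W_k^{\theta,H}\rangle|\le cU\|\omega\|_\infty\sqrt{Q\ell/m}$$

for all $k$ and all $\theta\in C_m$. Combining this with (6) and Lemma 1(b), and enlarging $c$, gives

$$\max_{k,\ \theta\in C_m}|\hat G_k(\theta)-G_k(\theta)|\le s_m-U/(2m).$$

Take $\theta^*\in C^*$ and $\theta'\in C_m$ within $r/m$ of it. Lemma 1(b) gives $\hat G_k(\theta')\le G_k(\theta^*)+s_m$ for every $k$. Thus $\theta'$ meets the estimated constraints. It follows that

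$$J(\hat\theta)\le\hat G_0(\hat\theta)+s_m\le\hat G_0(\theta')+s_m\le J^*+2s_m ,$$

and $G_k(\hat\theta)\le s+s_m$ for $k\ge1$. ∎

Given a budget of $n$ transitions, take the largest $m$ with $5m(L+H)\le n$, and choose $s$ from (2). This proves (1). The choice of $s$ uses upper bounds on $\kappa,\chi,\varepsilon_w,\varepsilon_V$, and (1) holds with those bounds.

**Theorem 2.** Under Assumptions 1–4, with probability at least $1-\delta$ the incremental actor satisfies

$$\mathcal L(\hat\theta)\le c\Lambda\Big(\varepsilon_b+ME'(m)+\frac{\kappa KM^2(\chi\ell)^{5/2}}{\sqrt m}\Big).$$

It does not need to know $\kappa$, $\chi$ or the approximation errors.

*Proof.* Let $\mathcal H$ consist of $W_k^\theta/K$ and $u^\top\nabla W_k^\theta/K$, where $\theta\in C_m$ and $u$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ points. The norm of a vector is at most twice its largest inner product with this net.

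The map $\theta\mapsto\langle\omega-w,W_k^\theta\rangle$ and its gradient are Lipschitz with constant $K(\|\omega\|_\infty+1)$. Put $\tilde G_k(\theta)=\langle\omega,W_k^{\theta,H}\rangle-\alpha_k$. Proposition 1 and Lemma 1 show that, uniformly on $C$,

$$\max\{|\tilde G_k-G_k|,\ |\nabla\tilde G_k-\nabla G_k|\}\le2E'(m)+c\kappa K(\chi\ell)^{5/2}/\sqrt m .$$

By Lemma 1(c) and integration along $[\theta_t,\theta_{t+1}]$, the conditional means of the increments in (5) are the increments of $\tilde G_k$ and $\nabla\tilde G_k$. The errors $x_{t,k}-\tilde G_k(\theta_t)$ and $Y_{t,k}-\nabla\tilde G_k(\theta_t)$ are therefore partial sums of martingale differences. The first $m$ differences are bounded by $2K\|\omega\|_\infty/m$, and the remaining $m$ by $2K\|\omega\|_\infty M\eta$.

By Pinelis' inequality, for all $t\le m$ and all $k$, both $|x_{t,k}-G_k(\theta_t)|$ and $|Y_{t,k}-\nabla G_k(\theta_t)|$ are at most

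$$\varrho=2E'(m)+c\kappa K(\chi\ell)^{5/2}/\sqrt m+c\kappa K\chi^2\ell^{3/2}M\eta\sqrt m .\tag{8}$$

Write $G=(G_0,\dots,G_N)$ and $\Psi_t=\Psi(G(\theta_t))$. Define

$$\Gamma(\theta)=\Psi(G(\theta))-\min_{u\in C-\theta,\ |u|\le1}\Psi\big(G(\theta)+M\nabla G(\theta)u\big)\ge0 .$$

The function $\Psi$ is convex, nondecreasing in each coordinate, and $3\Lambda$-Lipschitz in the maximum norm. By (8), $u_t$ attains the minimum defining $\Gamma(\theta_t)$ to within $12\Lambda M\varrho$. Taylor's formula gives, coordinatewise,

$$G(\theta_{t+1})\le(1-\eta)G(\theta_t)+\eta\big(G(\theta_t)+M\nabla G(\theta_t)u_t\big)+KM^2\eta^2/2 .$$

Applying $\Psi$, we find

$$\Psi_{t+1}\le\Psi_t-\eta\Gamma(\theta_t)+12\Lambda M\varrho\,\eta+2\Lambda KM^2\eta^2 .\tag{9}$$

Assumption 4(ii) and the feasibility of $\pi^*$ give $\Gamma(\theta_t)\ge\Psi_t-J(\pi^*)-3\Lambda\varepsilon_b$. Iterate (9), using $\Psi_0\le3\Lambda U$ and $(1-\eta)^m\le1/m$. The result is

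$$\Psi_m-J(\pi^*)\le3\Lambda U/m+3\Lambda\varepsilon_b+12\Lambda M\varrho+2\Lambda KM^2\eta .$$

The left side is at least $J(\theta_m)-J^*$. By Assumption 4(iii), it is also at least $\Lambda G_k(\theta_m)$ for every $k\ge1$. Substituting (8) and $\eta\le\ell/m$ completes the proof. ∎

**Remark 1.** Inequality (9) does not use Assumption 4(ii) or (iii). For any class satisfying 4(i), taking $\eta=m^{-3/4}$ and summing (9) gives

$$\frac1m\sum_{t<m}\Gamma(\theta_t)\le24\Lambda ME'(m)+\tilde O(m^{-1/4}).$$

This is a first order stationarity guarantee for the true penalized problem, with polynomial dependence on $d$. We make no optimality claim for the exponent $1/4$.

**Remark 2.** The counts can be omitted by taking $w_2=w_1$. Then $\langle w_2-w,h^\perp\rangle=-\langle w^\perp,h^\perp\rangle$, and the argument for the third batch is unchanged. Theorems 1 and 2 hold with $\varepsilon_w\varepsilon_V$ and $\varepsilon_w\varepsilon_V'$ in place of $E(m)$ and $E'(m)$. With the incremental actor, this version keeps $O(p^2+Nd)$ numbers between steps.

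### 4.3. Almost sure convergence

Perform runs $j=2,3,\dots$ one after another along the trajectory. In run $j$ use

$$m=2^j,\qquad\delta=2^{-j},\qquad s=j^32^{-j/2},$$

and use $j$ in place of $\tau$. Skip the finitely many runs in which $m$ is too small for the actor to be defined. Let $\theta(n)$ be the output of the last run completed within $n$ transitions. This schedule uses no knowledge of $\tau,\kappa,\chi,\varepsilon_w$ or $\varepsilon_V$.

**Theorem 3.** Under Assumptions 1–3, with the search actor, almost surely

$$\operatorname{dist}(\theta(n),C^*)\to0\qquad\text{and}\qquad\mathcal L(\theta(n))=O\big(n^{-1/2}\log^4n\big).$$

The same holds with the incremental actor if, in addition, Assumption 4 holds with $\varepsilon_b=0$.

*Proof.* For large $j$, the value $j$ is a valid mixing bound. Also $\ell=O(j)$, and (2) gives $E(2^j)=O(2^{-j})$. Thus $s_m=O(j^{5/2}2^{-j/2})$, which is eventually below $s$.

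Theorem 1 holds from any starting state. By the Borel–Cantelli lemma, almost surely the output of every sufficiently late run has $\mathcal L\le2j^32^{-j/2}$. Theorem 2 gives the same conclusion for the incremental actor.

Run $j$ uses at least $2^j$ transitions, and run $j+1$ ends within $O(j^22^j)$ transitions of the start. This gives the stated rate. Since $C$ is compact and $\mathcal L$ is continuous with zero set $C^*$, the distance to $C^*$ tends to zero. ∎

### 4.4. A lower bound

Consider the following instances.

* The states, including the first, are independent with law $\nu$, whatever the actions.
* The actions are $0$ and $1$, and $\pi^\theta(i,1)=\theta\in C=[1/4,3/4]$.
* The only feature is $f_i=1$.
* The costs are $g_0(t)=1-Z_t$ and $g_1(t)=Z_tV_t$. Given $X_t=i$, the variable $V_t$ is Bernoulli with mean $g(i)\in[3/8,5/8]$.
* The threshold is $\alpha_1=U/4$.

With $\bar g=(1-\gamma)\beta^\top g+\gamma\nu^\top g$, we have

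$$J(\theta)=U(1-\theta),\qquad G_1(\theta)=U(\theta\bar g-1/4),\qquad\theta^*=1/(4\bar g).\tag{10}$$

Assumptions 1–4 hold with $\tau=2$, $\chi=1$, $B=4$, $M=1$, $\Lambda=3$, $\varepsilon_b=0$ and $\pi^*=\pi^{\theta^*}$. The function $W_0^\theta$ is constant, and $W_1^\theta$ equals $\theta g$ plus a constant. Hence $\varepsilon_V\le\varepsilon_V'\le\|g-1/2\|_0$.

**Remark 3.** In these instances the TD fixed point for the constraint cost is $U\theta\,\nu^\top g$. The problem seen by a TD critic is therefore solved by $\theta=1/(4\nu^\top g)$. By (10), this policy is infeasible whenever $\beta^\top g>\nu^\top g$.

**Theorem 4.** For each $\gamma$ there are $c_\gamma>0$ and $n_\gamma$ with the following property. Let $n\ge n_\gamma$, let $\bar S\ge1$ be an integer, and let $\bar\varepsilon_w,\bar\varepsilon_V\in(0,1]$. Suppose that $\bar\varepsilon_V\le\bar\varepsilon_w$ or $\bar S>100n^2$.

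For every algorithm that knows $\beta$, observes $n$ transitions and outputs $\hat\theta\in C$, there is an instance of the above form with

$$|S|\le\bar S,\qquad\kappa\le2,\qquad\varepsilon_w\le\bar\varepsilon_w,\qquad\varepsilon_V'\le\bar\varepsilon_V$$

on which, with probability at least $1/3$,

$$\mathcal L(\hat\theta)\ge c_\gamma\left(n^{-1/2}+\frac{\big(\bar\varepsilon_w\wedge\sqrt{\bar S/n}\big)\big(\bar\varepsilon_V\wedge\sqrt{\bar S/n}\big)}{\log^3n}\right).$$

If $\bar S>100n^2$, the factor $\log^3n$ can be removed.

*Proof.* We reveal all the pairs $(X_t,V_t)$, $0\le t\le n$, to the algorithm. They are independent, and their law does not depend on the actions. By (10),

$$\mathcal L(\hat\theta)\ge\tfrac U2|\bar g-\tfrac12|\quad\text{if }\ \bar g>\tfrac12,\ \hat\theta\ge\tfrac12,\ \text{ or }\ \bar g<\tfrac12,\ \hat\theta<\tfrac12 .\tag{11}$$

First take a single state and $g=1/2\pm1/(20\sqrt n)$. By Pinsker's inequality, the two laws of the data are within $1/5$ in total variation. Then (11) gives the term $n^{-1/2}$.

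It remains to prove the product term. We may assume that its numerator exceeds $n^{-1/2}$, since otherwise the first bound suffices. In particular, $\bar S>\sqrt n$ and $\bar\varepsilon_w>n^{-1/2}$.

*The priors.* Let $(z,\sigma)$ be a random pair with $z\in[1,\bar z]$ and $\sigma\in\{-1,1\}$, such that for some integer $j\ge2$,

$$\zeta:=E\sigma>0,\qquad E[\sigma z^q]=0\quad(1\le q<j).\tag{12}$$

Choose an integer $I<\bar S$ and numbers $0<\mu\le1/4$ and $0<\rho\le1/8$. Put $b=\mu/(I\bar z)$. These quantities are specified below.

Use the states $0,\dots,I$, with $\beta(0)=1-Ib$ and $\beta(i)=b$ for $i\ge1$. Draw independent copies $(z_i,\sigma_i)$ of the pair, and put $Z=1+b\sum_i(z_i-1)\in[1,5/4]$. The two priors, labelled $+$ and $-$, are defined by

$$\nu(0)=\frac{1-Ib}{Z},\qquad\nu(i)=\frac{bz_i}{Z},\qquad g(0)=\tfrac12,\qquad g(i)=\tfrac12\pm\rho\sigma_i .$$

Then $w(0)=Z$ and $w(i)=Z/z_i$. The states $i\ge1$ have total $\nu$-mass at most $\mu$. Every realization therefore satisfies

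$$\kappa\le2,\qquad\varepsilon_w\le2\sqrt\mu\,(1-1/\bar z),\qquad\varepsilon_V'\le\rho\sqrt\mu .\tag{13}$$

*Separation.* We have

$$\pm\big(\bar g-\tfrac12\big)=b\rho\Big((1-\gamma)\sum_i\sigma_i+\frac\gamma Z\sum_iz_i\sigma_i\Big).$$

The two sums have means $I\zeta$ and $0$, and variances at most $I\bar z^2$. By Chebyshev's inequality, both are within $(1-\gamma)I\zeta/4$ of their means, except with probability

$$p_1\le32U^2\bar z^2/(I\zeta^2).$$

On this event,

$$\pm\big(\bar g-\tfrac12\big)\ge(1-\gamma)\Delta/2,\qquad\text{where }\Delta=\mu\rho\zeta/\bar z .\tag{14}$$

*Indistinguishability.* Replace the sample size by a Poisson variable with mean $2nZ$. It is at least $n+1$ with probability $1-o(1)$, and we run the algorithm on the first $n+1$ pairs.

The numbers of ones and zeros observed at each state are sufficient statistics. Under either prior they are independent across states, and at state $0$ their law is the same under both priors. Put $\lambda=2nb$. At a state $i\ge1$, given $(z_i,\sigma_i)$, the total count is Poisson with mean $\lambda z_i$. Given a total of $k$, the number of ones is binomial with success probability $1/2\pm\rho\sigma_i$.

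The difference between these two binomial laws is $\sigma_i$ times a fixed vector of $\ell^1$ norm at most $2$. This vector is zero when $k=0$. The total variation distance at one state is thus at most

$$\sum_{k\ge1}\Big|E\Big[\sigma e^{-\lambda z}\frac{(\lambda z)^k}{k!}\Big]\Big|\le\sum_{k\ge1}\sum_{l\ge0}\frac{\lambda^{k+l}\,|E[\sigma z^{k+l}]|}{k!\,l!}\le\sum_{q\ge j}\frac{(2\lambda\bar z)^q}{q!},$$

where the last step uses (12). The distance between the two laws of all the data is consequently at most

$$p_2=I\sum_{q\ge j}\frac{(4n\mu/I)^q}{q!}.$$

Suppose that $p_1\to0$ and $p_2\le1/100$ for large $n$. Under one of the two priors, $\hat\theta$ is on the wrong side of $1/2$ with probability at least $0.49-o(1)$. By (11) and (14), some realization then has $\mathcal L(\hat\theta)\ge\Delta/4$ with probability at least $1/3$. We now choose the parameters.

*Case 1: $\bar\varepsilon_V\le\bar\varepsilon_w$.* Let $j=\lceil\log n\rceil$, and let $\xi+j$ be $\mathrm{Binomial}(2j,1/2)$. The finite difference of order $2j$ annihilates polynomials of smaller degree. Hence

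$$E[(-1)^\xi\xi^{2q}]=0,\qquad0\le q<j .$$

Condition on $\xi\ne0$, and take $z=\xi^2$ and $\sigma=-(-1)^\xi$. Then (12) holds with $\bar z=j^2$ and

$$\zeta=\frac{P(\xi=0)}{P(\xi\ne0)}\ge\frac1{2j}.$$

Take

$$I=(\bar S-1)\wedge n,\qquad\mu=\tfrac14\big(\bar\varepsilon_w^2\wedge(I/n)\big),\qquad\rho=\tfrac18\wedge\frac{\bar\varepsilon_V}{\sqrt\mu}.$$

By (13), the instances are admissible. Since $I\ge\sqrt n-1$, we have $p_1\le128U^2j^6/I\to0$. Also $p_2\le2n/j!\to0$. Finally, $\sqrt\mu\ge\frac13\big(\bar\varepsilon_w\wedge\sqrt{\bar S/n}\big)$, and so

$$\Delta\ge\frac{\mu\rho}{2j^3}\ge\frac{\big(\bar\varepsilon_w\wedge\sqrt{\bar S/n}\big)\big(\bar\varepsilon_V\wedge\sqrt{\bar S/n}\big)}{144\,j^3}.$$

*Case 2: $\bar S>100n^2$.* Let $j=2$ and $\bar z=1+\bar\varepsilon_w$. Take $(z,\sigma)=(1,1)$ with probability $\bar z/(1+\bar z)$, and $(z,\sigma)=(\bar z,-1)$ otherwise. Then (12) holds with $\zeta\ge\bar\varepsilon_w/3$.

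Take $I=100n^2$, $\mu=1/4$ and $\rho=\bar\varepsilon_V/8$. Again (13) shows that the instances are admissible. We have $p_1=O(U^2/n)$, $p_2\le n^2/I=1/100$ and $\Delta\ge\bar\varepsilon_w\bar\varepsilon_V/192$.

In each case, the larger of the two lower bounds is at least half their sum. ∎

## 5. Concluding remarks

For a discounted C-MDP learned from one continuing trajectory, local optimality for the approximated problem can be replaced by global optimality within the class for the true problem. The effect of the features is described by (1). Their error enters as a product and then decreases as the states are visited. In the two regimes of Theorem 4, this dependence on $n$, $|S|$ and the approximation errors is optimal up to logarithms.

These gains have costs. The search actor is exponential in $d$, and the incremental actor needs Assumption 4 for its global guarantee. To go below the product error, the critic stores up to $\min\{m,|S|\}$ counts. The policies executed during learning need not be feasible, and the output is feasible only up to the stated error. We have not optimized the dependence on $\gamma,\kappa,\chi,\tau$ or $d$, and we have not determined the exact rate when $\varepsilon_w<\varepsilon_V$ and $|S|\le100n^2$.
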